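# Tight Round Complexity of Asynchronous Decentralized Stochastic Optimization With Smooth Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant factor, the number of communication rounds needed to minimize smooth convex or strongly convex costs over a network from gradients of bounded variance. The setting is that of ECL-ISVR (Niwa et al., 2021). There are $N$ nodes with arbitrarily heterogeneous costs, each node draws $K$ gradients per round, and each edge is used once per round at an arbitrary time. The complexity is the worst case over dimensions, schedules, and known graphs of condition number at most $\chi\le N^2$. The lower bound requires $\chi$, the inverse relative accuracy and, under strong convexity, the condition number of the costs to exceed a universal constant. It holds for all randomized algorithms.

The answer can exceed the sum of the classical deterministic and statistical terms. Noise multiplies the deterministic term by a logarithm for general convex costs, and it adds a term with a squared logarithm for strongly convex costs. An accelerated method with implicit control variates attains these bounds. We also show that the ADMM form of ECL-ISVR diverges under some admissible schedules.

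## 1. Introduction

Training data are often spread over devices that cannot pool them and can only talk to a few neighbors. Decentralized stochastic gradient descent (Lian et al., 2017) works under this restriction, but its local models drift apart when the data are heterogeneous. Control variates in the style of Stochastic Variance Reduction (SVR) correct the drift (Karimireddy et al., 2020).

Primal-dual methods such as Edge-Consensus Learning (ECL) offer a second remedy. Niwa et al. (2021) connected the two approaches in ECL with Implicit SVR (ECL-ISVR). Their Theorem 1 states convergence rates for $K$ local updates per round with asynchronous communication. Accelerated methods have since obtained better convex rates (Tyurin & Richtárik, 2024; Kluger et al., 2026; Sun & Yuan, 2026). These come within logarithmic factors of the known lower bounds, which leaves open which of the logarithms are necessary.

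In this paper, we answer this question for the two convex cases of that theorem. We first show that ECL-ISVR cannot have a guarantee that is valid for every schedule (Sec. 4). We then propose a method that averages noise within clusters and removes heterogeneity with a fixed amount of gossip (Sec. 5). We bound its round complexity on every graph and prove that the bound is optimal in the worst case over graphs and schedules, in the parameter range given in the abstract (Sec. 6). Two topologies illustrate the result (Sec. 7). The non-convex case is not treated.

## 2. Preliminary steps

Subsec. 2.1 describes the network model. Subsec. 2.2 gives the assumptions and the accuracy criterion.

### 2.1. Network settings and symbols

Let $\mathcal G$ be a connected graph with $N\ge2$ nodes, hop distance $\mathrm{dist}$, balls $B(i,r)$ and diameter $\Delta$. Node $i$ holds $f_i:\mathbb R^m\to\mathbb R$. The goal is to minimize $f=\frac1N\sum_if_i$, starting from $0$. The graph and the problem constants are known to the nodes.

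In one round, each node makes at most $K$ stochastic gradient calls. Each edge carries one vector of $\mathbb R^m$ in each direction, at an inner iteration chosen by an arbitrary *schedule*. A node can send a vector prepared before the round and use what it receives after the round. One round therefore implements one synchronous exchange under every schedule.

We say that $\mathcal G$ has *condition number at most $\chi$* if there is a symmetric positive semidefinite $N\times N$ matrix $\mathbf L$ with three properties:

- Its off-diagonal entries vanish outside the edges.
- Its kernel consists of the constant vectors.
- The ratio of its largest to its smallest positive eigenvalue is at most $\chi$.

Let $\Gamma(t)$ be the least number of balls of radius $t$ that cover $\mathcal G$. Define the *gathering time*

$$\tau(b)=\min\{t\in\mathbb Z_{\ge1}:\ KtN/\Gamma(t)\ge b\}.\tag{1}$$

Since $\Gamma$ is nonincreasing and $\Gamma(\Delta)=1$, we have $\tau(kb)\le k\tau(b)$ for integers $k\ge1$, and $\tau(b)\le\Delta+\lceil b/(NK)\rceil$.

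The symbols $c$, $C$, $\mathcal O$ and $\asymp$ involve only universal constants.

### 2.2. Definitions

(D1) **$\beta$-Lipschitz smooth**: every $\nabla f_i$ is $\beta$-Lipschitz.

(D2) **$\alpha$-convex**: every $f_i-\frac\alpha2\|\cdot\|^2$ is convex, where $\alpha\ge0$.

(D3) **$\sigma^2$-bounded variance**: a call at $w$ returns $g_i(w;\omega)$, where $\omega$ is a fresh independent sample, $\mathbb E g_i=\nabla f_i(w)$ and $\mathbb E\|g_i-\nabla f_i(w)\|^2\le\sigma^2$.

Let $w^*$ minimize $f$, and put $f^*=f(w^*)$. The node outputs $\hat w_i$ must satisfy

$$\Omega:=\frac1N\sum_i\mathbb E f(\hat w_i)-f^*\le\epsilon .$$

The following notation covers both cases.

| Case | Assumption | $n$ | $J$ |
|---|---|---|---|
| Strongly convex, $\kappa=\beta/\alpha$ | $f(0)-f^*\le Q$, $\ \epsilon\le Q/2$ | $\sqrt\kappa$ | $\lceil\log_2(Q/\epsilon)\rceil$ |
| General convex, $\alpha=0$ | $\lVert w^*\rVert\le D$, $\ \epsilon\le\beta D^2$ | $\sqrt{\beta D^2/\epsilon}$ | $1$ |

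We also put $b=n\sigma^2/(\beta\epsilon)$. On a single node, accelerated stochastic gradient descent uses about $nJ$ iterations, with final batch size about $b$. The sample size $nb$ equals $\sigma^2/(\alpha\epsilon)$ in the first case and $\sigma^2D^2/\epsilon^2$ in the second.

## 3. Average consensus and its acceleration

The classical lower bounds for communication (Arjevani & Shamir, 2015; Scaman et al., 2017; 2019) and for sampling (Nemirovski & Yudin, 1983) together have order

$$nJ\sqrt\chi+\frac{nb}{NK}.\tag{2}$$

With exact gradients, gossip methods attain the first term, apart from their dependence on the initial heterogeneity (Kovalev et al., 2020; Li & Lin, 2024).

For noisy gradients, there are two kinds of upper bounds. The first comes from repeated gossip. For strongly convex costs and $K=1$, Sun & Yuan (2026) obtain

$$\tilde{\mathcal O}\Big(\Big(\sqrt{\kappa\chi}+\frac{\sigma^2}{\alpha N\epsilon}\Big)\log\frac1\epsilon\Big),$$

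where $\tilde{\mathcal O}$ hides further logarithms. Kluger et al. (2026) give a near-optimal bound for general convex costs with bounded heterogeneity at the optimum.

The second comes from exact averaging along a spanning tree at every iteration (Scaman et al., 2017; Tyurin & Richtárik, 2024). With mini-batches and restarts, this costs

$$\mathcal O\Big(nJ\Delta+\frac{nb}{NK}\Big)\tag{3}$$

rounds, and $\Delta$ can be as large as $\sqrt\chi\log(2+N/\sqrt\chi)$. We show that neither (2) nor (3) is the true complexity.

## 4. Primal-dual formalism

### 4.1. Update rules of ECL-ISVR

Let $\mathcal E_i$ be the set of neighbors of node $i$. In the notation of Niwa et al. (2021), put $a_{i|j}=\mathbf A_{i|j}^{\mathrm T}z_{i|j}$, which is initially zero. The local step of their Alg. 2 is

$$w_i\leftarrow\Big(1-\frac1K\Big)\big(w_i-\mu g_i(w_i)\big)+\frac1{K|\mathcal E_i|}\sum_{j\in\mathcal E_i}a_{i|j}.\tag{4}$$

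In the ADMM form, an exchange updates both ends of an edge by

$$a_{i|j}\leftarrow w_j+\tfrac12(a_{i|j}-a_{j|i}).\tag{5}$$

Their Theorem 1 bounds $\Omega_{cv}=\frac1N\sum_i\mathbb E[f_i(w_i)-f_i(w^*)]$ for step-sizes $\mu<1/(27\beta K)$. With $D_0$ an initial error that includes heterogeneity, its two convex rates correspond to

$$\mathcal O\Big(\kappa K\log\frac{\alpha D_0^2}\epsilon+\frac{\sigma^2}{\alpha K\epsilon}\Big)\quad\text{and}\quad\mathcal O\Big(\frac{\beta D_0^2}\epsilon+\frac{\sigma^2D_0^2}{NK\epsilon^2}\Big)\quad\text{rounds}.$$

### 4.2. Remaining problems

(P1) Weak criterion: $\Omega_{cv}$ is nonpositive if each node minimizes its own cost and never communicates. For the criterion $\Omega$, dependence on the graph is unavoidable.

(P2) Suboptimal rates: neither rate is accelerated, and the first has no speedup in $N$.

(P3) Instability: Takezawa et al. (2022) noted that the proof uses approximations that the algorithm does not satisfy. In fact, no proof can cover all schedules.

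**Proposition 1.** *There are a ring, quadratic costs satisfying (D1) and (D2) with $\alpha>0$, and a schedule with $K=2$, such that (4)–(5) with exact gradients have unbounded end-of-round iterates for every $0<\mu\le1/\beta$.*

Both $\Omega_{cv}$ and $\Omega$ are then unbounded. The schedule is deterministic, and we make no claim about independent random timing.

## 5. Proposed algorithm

Subsec. 5.1 builds two averaging operators. Subsec. 5.2 combines them with implicit control variates and momentum.

### 5.1. Separating noise from heterogeneity

Control variates remove heterogeneity even if each iteration reduces disagreement by only a constant factor. Noise requires an average of about $b$ samples, but these samples can come from nearby nodes. We use one operator for each task.

**Mixing.** Let $H=\lceil4\sqrt\chi\rceil$. The scaled Chebyshev polynomial $P$ of degree $H$ with $P(0)=1$ satisfies

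$$|P|\le2\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^H\le2e^{-8}<\frac1{224}$$

on the positive spectrum of $\mathbf L$ (see Scaman et al., 2017). Put $\mathbf W=P(\mathbf L)$. If $\Delta<\sqrt\chi$, let $\mathbf W$ instead be exact averaging along a shortest-path tree. In both cases, $\mathbf W$ preserves constants and means, and it contracts disagreement by a factor $1/224$. Applying it takes $\mathcal O(\min\{\sqrt\chi,\Delta\})$ rounds.

**Cluster averaging.** Take $\Gamma(t)$ centers whose balls of radius $t$ cover $\mathcal G$. Assign each node to a nearest center, breaking ties by a fixed order. A shortest path from a node to its center stays in its cluster, so each cluster has a spanning tree of depth at most $t$. Let $\mathbf C_t$ replace each vector by the mean of its cluster. This is an orthogonal projection that fixes constants, and applying it takes $2t$ rounds.

### 5.2. Update rules

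**Algorithm 1** Cluster-averaged acceleration with implicit SVR

1. Set $\mu=1/(4\beta)$, $T=\lceil14n\rceil$, $t_j=\tau(15\cdot2^{-j}b)$ and $w_i=0$.
2. Let $g_i$ be the mean of $Kt_{J-1}$ calls at $0$. Compute $\bar g=\frac1N\sum_ig_i$ along a shortest-path tree, and set $c_i=g_i-\bar g$.
3. For stages $j=J-1,\dots,0$, start from the current $(w,c)$ with $y^0=w^0$. For $k=0,\dots,T-1$, let $g_i^k$ be the mean of $Kt_j$ calls at $y_i^k$, and set
$$\begin{aligned}v^k&=y^k-\mu(g^k-c^k),&w^{k+1}&=\mathbf W\mathbf C_{t_j}v^k,\\ c^{k+1}&=c^k+(w^{k+1}-v^k)/\mu,\qquad&y^{k+1}&=w^{k+1}+\tfrac{k+2}{k+5}(w^{k+1}-w^k).\end{aligned}$$
4. Average the $w_i$ along the tree, and output the result at every node.

As in ECL-ISVR, the control variate is an accumulated model difference and is never transmitted. Without $\mathbf C_t$, the recursion has the form of D$^2$ (Tang et al., 2018) with momentum, as in Mudag (Ye et al., 2023). The restarts follow Ghadimi & Lan (2013). Tyurin & Richtárik (2024) gather samples from a ball around one node when all costs are identical.

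## 6. Convergence analysis

Complete proofs are in the supplementary material.

**Proof sketch**: For the upper bound, we add a disagreement term to Nesterov's potential and absorb gradient differences in Bregman divergences, as Li & Lin (2024) do for exact gradients. The noise enters only after cluster averaging.

For the lower bound, we split Nesterov's chain function between two distant sets of nodes (Arjevani & Shamir, 2015; Scaman et al., 2017). Each link is revealed with small probability (Arjevani et al., 2023; Woodworth et al., 2021). A discovery must reach many nodes before the next one becomes likely, and this spreading takes logarithmic time. Tyurin & Richtárik (2024) study such a process for non-convex costs and lose a factor $\log N$, which would erase the effect here. We count chains of discoveries without this loss. A random rotation (Woodworth & Srebro, 2016) and a norm term akin to the wall function of Bubeck et al. (2019) extend the bound to all algorithms.

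**Theorem 1.** *Suppose that (D1)–(D3) hold, in either case of Subsec. 2.2. On every graph of condition number at most $\chi$ and under every schedule, Alg. 1 achieves $\Omega\le\epsilon$ within*

$$\mathcal O\Big(\Delta+n\sum_{j=0}^{J-1}\big[\min\{\sqrt\chi,\Delta\}+\tau(2^{-j}b)\big]\Big)\tag{6}$$

*rounds. If $\chi\le N^2$, this is $\mathcal O(R_\star)$, with $R_\star$ defined as follows.*

***Strongly convex**: with $\ell=\log\big(2+\frac{\sigma^2}{\sqrt{\alpha\beta}\,K\chi\epsilon}\big)$,*

$$R_\star=\sqrt\chi\log\Big(2+\frac N{\sqrt\chi}\Big)+\sqrt{\kappa\chi}\Big(\log\frac Q\epsilon+\ell\min\Big\{\ell,\log\frac Q\epsilon\Big\}\Big)+\frac{\sigma^2}{\alpha NK\epsilon}.$$

***General convex**: with $\ell=\log\big(2+\frac{\sigma^2D}{\sqrt\beta\,K\chi\epsilon^{3/2}}\big)$,*

$$R_\star=\sqrt\chi\log\Big(2+\frac N{\sqrt\chi}\Big)+\ell\sqrt{\frac{\chi\beta D^2}\epsilon}+\frac{\sigma^2D^2}{NK\epsilon^2}.$$

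In both cases $\ell=\log(2+b/(K\chi))$. The bound (6) does not depend on heterogeneity and is never of larger order than (3). The statistical term of $R_\star$ carries no logarithm, in contrast to that of Sun & Yuan (2026). Unlike pure gossip methods, Alg. 1 uses precomputed trees.

**Theorem 2.** *There are universal constants $c,C_0>0$ with the following property. Let $n\ge C_0$, and in the strongly convex case let $Q/\epsilon\ge C_0$. Suppose that all exchanges occur at the ends of rounds. Consider a randomized algorithm, with messages of any size, that achieves $\Omega\le\epsilon$ in $R$ rounds on $\mathcal G$ for all dimensions and all instances of the given case.*

*(a) Suppose that two disjoint sets of at least $N/12$ nodes each are at distance $d_0$. Suppose also that $|B(i,r)|\le Ve^{r/h}$ for all $i$ and all $r\ge0$. Then*

$$R\ge c\Big(\Delta+nJd_0+nh\,\ell_0\min\{\ell_0,J\}+\frac{nb}{NK}\Big),\qquad\ell_0=\log\max\Big\{1,\frac{cb}{K(h+1)V}\Big\}.$$

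*(b) For all $N$ and $C_0\le\chi\le N^2$, there is a graph with $N$ nodes, maximum degree three and condition number at most $\chi$ on which $R\ge cR_\star$.*

In this range, $R_\star$ is therefore the minimax round complexity up to a universal factor, for every $K\ge1$ and $\sigma\ge0$.

## 7. Network examples

We evaluate the bounds on two topologies, under the parameter conditions of Theorem 2.

(N1) Ring topology: two opposite arcs give $d_0\asymp\Delta\asymp N$. The complexity has order $nJN+nb/(NK)$, with no extra logarithm.

(N2) Random topology: with high probability, a random 3-regular graph has $\chi=\mathcal O(1)$ (Friedman, 2008). Theorem 2(a) applies with $V=3$ and $h=1$. On such a graph the complexity has order

$$\log N+n\big(J+\ell\min\{\ell,J\}\big)+\frac{nb}{NK},\qquad\ell=\log(2+b/K).$$

For $K=1$, the orders compare as follows.

| Regime on (N2) | Bound (2) plus $\Delta$ | True complexity | Bound (3) |
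|---|---|---|---|
| Convex, $b=\log N$ | $n+\log N$ | $n\log\log N+\log N$ | $n\log N$ |
| Convex, $b=N$ | $n+\log N$ | $n\log N$ | $n\log N$ |
| Strongly convex, $b=N$, $J\asymp\log N$ | $\sqrt\kappa\log N$ | $\sqrt\kappa\log^2N$ | $\sqrt\kappa\log^2N$ |
| Strongly convex, $b=N$, $J\asymp\log^2N$ | $\sqrt\kappa\log^2N$ | $\sqrt\kappa\log^2N$ | $\sqrt\kappa\log^3N$ |

## 8. Conclusion

We replaced the two convex guarantees stated for ECL-ISVR by bounds for a new algorithm that hold under every schedule. In the range of Theorem 2, they are minimax optimal up to a constant factor. The hard instances use a high dimension and an oracle that is discontinuous in the query, as (D3) permits. Our results do not decide the complexity when every sample loss is itself smooth.

# Supplementary material

## A. Proof of Proposition 1

On a ring, let $f_i(w)=\frac\alpha2(w-v_i)^2$ with $v_i=\cos(2\pi i/N)$. Start at $w_i=0$. By linearity, any other common initial value only adds a component that is constant across nodes. All edges will exchange simultaneously.

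Put $s=\sin(\pi/N)$ and $\gamma=\mu\alpha$. The rules (4)–(5) preserve the form

$$w_i=xv_i,\qquad\tfrac14\sum_{j\in\mathcal E_i}(a_{i|j}+a_{j|i})=Sv_i,\qquad\tfrac14\sum_{j\in\mathcal E_i}(a_{i|j}-a_{j|i})=(sl-\gamma)v_i .$$

A local step sets $x\leftarrow\frac{1-\gamma}2x+\frac12(S+sl)$. An exchange sets $S\leftarrow(1-s^2)x$ and $l\leftarrow l-sx$. Initially $(x,S,l)=(0,0,\gamma/s)$, and an exchange would leave this state unchanged.

An exchange followed by $k$ local steps acts on $(x,l)$ by a matrix $\mathbf T_k$ that is continuous in $\gamma$. At $\gamma=0$, it is the map

$$(x,l)\mapsto\big(x+(1-2^{-k})(sl-2s^2x),\ l-sx\big).$$

Write $\mathbf B(p)=\begin{pmatrix}0&p\\-2&0\end{pmatrix}$. Then, at $\gamma=0$,

$$\mathbf T_2\mathbf T_2=\mathbf I+s\mathbf B(\tfrac32)+\mathcal O(s^2),\qquad\mathbf T_3\mathbf T_1=\mathbf I+s\mathbf B(\tfrac{11}8)+\mathcal O(s^2).$$

Both products describe admissible blocks of two rounds. Their exchanges follow inner iterations $(2,2)$ and $(1,2)$, respectively.

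One period of the schedule repeats the first block $\lfloor\pi/(2s\sqrt{2p})\rfloor$ times with $p=3/2$, and then the second block that many times with $p=11/8$. Since $\mathbf B(p)^2=-2p\mathbf I$, each of these two runs tends to

$$\exp\Big(\frac{\pi\mathbf B(p)}{2\sqrt{2p}}\Big)=\frac{\mathbf B(p)}{\sqrt{2p}}\qquad(N\to\infty).$$

The period map therefore tends to $\mathrm{diag}(-\sqrt{11/12},-\sqrt{12/11})$.

Fix a large $N$. By continuity, there is $\gamma_0\in(0,1)$ such that the following hold for all $\gamma\le\gamma_0$:

- The period map has an eigenvalue of modulus greater than one.
- Its other eigenvector is not parallel to $(0,1)$.
- Both block matrices have a nonzero upper-right entry.

For $\gamma>0$, the first two facts make $(x,l)$ unbounded at the ends of blocks. By the third, $l$ would be bounded there if $x$ were. Hence $x$ is unbounded. Taking $\beta=\alpha/\gamma_0$ completes the proof. ∎

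## B. Proof of Theorem 1

### B.1. Notation and noise

For a stack $v=(v_i)$, let $\bar v$ be its mean, $v^\perp=(v_i-\bar v)$, and $\|v\|_N^2=\frac1N\sum_i\|v_i\|^2$. For $u\in\mathbb R^m$, let $\nabla F(u)=(\nabla f_i(u))$.

Fix a stage $j$ and write $\mathbf C=\mathbf C_{t_j}$. Put $G_i^k=\nabla f_i(y_i^k)$ and $\xi^k=g^k-G^k$. Let $\xi^{-1}$ be the noise of the last batch drawn before the stage. Define

$$e^k=(\nabla F(\bar w^k)-c^k+\xi^{k-1})^\perp,\qquad U_k=\|G^k-\nabla F(\bar w^k)\|_N,\qquad\Xi_k=\|\mathbf C(\xi^k-\xi^{k-1})\|_N,$$

$$X_k=\|(w^k)^\perp\|_N,\qquad Y_k=\|(y^k)^\perp\|_N,\qquad Z_k=Y_k+4X_k+\tfrac\mu8\|e^k\|_N.$$

Step 2 of Alg. 1 gives $Z_0=0$ in the first stage. Since $\mathbf{WC}$ preserves means, we always have $\bar c^k=0$ and $\bar w^{k+1}=\bar y^k-\mu\bar g^k$.

Let $\sigma_j^2=2^j\beta\epsilon/(15n)$. Given the past, the noises at different nodes are independent. Each cluster thus contributes at most $\sigma^2/(NKt_j)$ to $\mathbb E\|\mathbf C\xi^k\|_N^2$. By (1), for $k\ge0$,

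$$\mathbb E\|\bar\xi^k\|^2\le\mathbb E\|\mathbf C\xi^k\|_N^2\le\frac{\sigma^2\Gamma(t_j)}{NKt_j}\le\sigma_j^2 .$$

In the first stage, the same bound holds for $\xi^{-1}$. In later stages, $\xi^{-1}$ comes from a batch of size $Kt_{j+1}$. Since $\Gamma(t_j)\le\Gamma(t_{j+1})$, we get $\mathbb E\|\mathbf C\xi^{-1}\|_N^2\le2\sigma_j^2$. Hence

$$\mathbb E\|\bar g^k\|^2\le\mathbb E\|\bar G^k\|^2+\sigma_j^2,\qquad\mathbb E\,\Xi_k^2\le6\sigma_j^2.\tag{7}$$

### B.2. One stage

**Lemma 1.** $Z_{k+1}^2\le\frac14Z_k^2+\frac{\mu^2}{256}(U_k^2+\|\bar g^k\|^2+\Xi_k^2)$.

*Proof.* We have

$$(v^k)^\perp=(y^k)^\perp-\mu(G^k-\nabla F(\bar w^k))^\perp-\mu e^k-\mu(\xi^k-\xi^{k-1})^\perp .$$

Both $\mathbf W$ and $\mathbf C$ commute with $\perp$, so

$$7X_{k+1}\le\tfrac1{32}\big(Y_k+\mu U_k+\mu\|e^k\|_N+\mu\Xi_k\big).$$

Next, $c^{k+1}-\xi^k=G^k+(w^{k+1}-y^k)/\mu$. By (D1),

$$\|\nabla F(\bar w^{k+1})-G^k\|_N\le\beta(\mu\|\bar g^k\|+Y_k).$$

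Since $\mu\beta=1/4$, it follows that

$$\mu\|e^{k+1}\|_N\le\tfrac\mu4\|\bar g^k\|+\tfrac54Y_k+X_{k+1}.$$

Finally, $Y_{k+1}\le2X_{k+1}+X_k$. Combining these bounds gives

$$Z_{k+1}\le X_k+7X_{k+1}+\tfrac5{32}Y_k+\tfrac\mu{32}\|\bar g^k\|\le\tfrac14Z_k+\tfrac\mu{32}(U_k+\|\bar g^k\|+\Xi_k).$$

Square, and apply Cauchy–Schwarz to the four terms. ∎

**Lemma 2.** *Let $\Psi_k=f(\bar w^k)-f^*+Z_k^2/\mu$. Then*

$$\mathbb E\Psi_T\le\frac8{T^2}\,\mathbb E\big[\Psi_0+\beta\|\bar w^0-w^*\|^2\big]+\frac{2^j\epsilon}4 .$$

*Proof.* Put $\theta_k=2/(k+4)$, $u^0=\bar w^0$ and $u^{k+1}=u^k-\mu\bar g^k/\theta_k$. Since $\theta_{k+1}(1/\theta_k-1)=\frac{k+2}{k+5}$, induction gives

$$\bar y^k=(1-\theta_k)\bar w^k+\theta_ku^k.$$

The affine function $l_k(u)=\frac1N\sum_i[f_i(y_i^k)+\langle G_i^k,u-y_i^k\rangle]$ has gradient $\bar G^k$. The standard inequalities for smooth convex functions (Nesterov, 2018, Theorem 2.1.5) give

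$$\tfrac1{2\beta}\|\nabla F(u)-G^k\|_N^2\le f(u)-l_k(u)\le\tfrac\beta2\big(\|u-\bar y^k\|^2+Y_k^2\big).$$

Write $\mathbb E_k$ for expectation given the past, and $A_k=\|u^k-w^*\|^2/(2\mu)$. Using $\mu\beta=1/4$ and $\theta_k\le1/2$, we obtain

$$\begin{aligned}\mathbb E_kf(\bar w^{k+1})&\le l_k(\bar y^k)-\mu\|\bar G^k\|^2+\tfrac\mu8\mathbb E_k\|\bar g^k\|^2+\tfrac1{8\mu}Z_k^2,\\ l_k(\bar y^k)&\le(1-\theta_k)f(\bar w^k)+\theta_kf^*-\mu U_k^2+\theta_k\langle\bar G^k,u^k-w^*\rangle,\\ \theta_k^2(\mathbb E_kA_{k+1}-A_k)&=-\theta_k\langle\bar G^k,u^k-w^*\rangle+\tfrac\mu2\mathbb E_k\|\bar g^k\|^2 .\end{aligned}$$

Add these three relations to Lemma 1 divided by $\mu$, take expectations, and use (7). The coefficients of $U_k^2$ and $\|\bar G^k\|^2$ are negative. The coefficient of $Z_k^2/\mu$ is $3/8\le1-\theta_k$. The noise contributes $(\frac58+\frac7{256})\mu\sigma_j^2$. Therefore

$$\mathbb E[\Psi_{k+1}+\theta_k^2A_{k+1}]\le\mathbb E[(1-\theta_k)\Psi_k+\theta_k^2A_k]+\mu\sigma_j^2 .$$

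Divide by $\theta_k^2$ and sum over $k$. Since $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$ and $(1-\theta_0)/\theta_0^2=2$, we get

$$\mathbb E\Psi_T\le\theta_{T-1}^2\,\mathbb E[2\Psi_0+A_0]+T\mu\sigma_j^2.$$

The claim follows from $\theta_{T-1}\le2/T$ and $T\le15n$. ∎

### B.3. Accuracy and number of rounds

In the general convex case there is one stage, and $\Psi_0\le\beta D^2/2$. Lemma 2 gives $\mathbb E\Psi_T\le\frac{12}{196}\epsilon+\frac14\epsilon\le\epsilon$.

In the strongly convex case, $\beta\|\bar w^0-w^*\|^2\le2\kappa\Psi_0$. Lemma 2 then gives

$$\mathbb E\Psi_T\le\tfrac18\mathbb E\Psi_0+2^j\epsilon/4.$$

Resetting $y$ to $w$ multiplies $Z$ by at most $5/4$, so it at most doubles $\Psi$. Initially $\Psi_0\le Q\le2^J\epsilon$. By induction, stage $j$ starts with $\mathbb E\Psi_0\le2^{j+1}\epsilon$ and ends with $\mathbb E\Psi_T\le2^{j-1}\epsilon$.

All nodes output $\bar w^T$ from stage $0$, so $\Omega\le\epsilon$ in both cases. Steps 2 and 4 take at most $t_{J-1}+4\Delta$ rounds. An iteration of stage $j$ takes $3t_j+\mathcal O(\min\{\sqrt\chi,\Delta\})$ rounds, and $t_j\le15\tau(2^{-j}b)$. This proves (6).

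### B.4. Bounds in terms of $N$ and $\chi$

The following argument is in the spirit of Alon & Milman (1985). Let $S$ be a nonempty set of nodes, and let $S'$ be the set of nodes within distance $H$ of $S$. The vector $P(\mathbf L)\mathbf 1_S$ is supported in $S'$ and sums to $|S|$. Hence

$$|S|=\langle P(\mathbf L)\mathbf 1_S,\mathbf 1_{S'}\rangle\le\frac{|S||S'|}N+\frac{\sqrt{|S||S'|}}{224}.$$

Thus $|S'|>N/2$ or $|S'|\ge2|S|$.

By connectivity and $\chi\le N^2$, a ball of radius $H$ has at least $\sqrt\chi$ nodes. So a ball of radius $kH$ has more than $N/2$ nodes or at least $2^{k-1}\sqrt\chi$ nodes. Any two balls with more than $N/2$ nodes intersect, which gives

$$\Delta=\mathcal O\big(\sqrt\chi\log(2+N/\sqrt\chi)\big).$$

Doubling the radii in a maximal disjoint family of balls of radius $kH$ yields a cover. Therefore

$$\Gamma(2kH)\le\max\{1,\ N/(2^{k-1}\sqrt\chi)\}.$$

For $b'\ge0$, take $k=1+\lceil\log_2(1+b'/(K\chi))\rceil$ and $t=2kH+\lceil b'/(NK)\rceil$. Then $KtN/\Gamma(t)\ge b'$, so

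$$\tau(b')=\mathcal O\Big(\sqrt\chi\log\Big(2+\frac{b'}{K\chi}\Big)+\frac{b'}{NK}\Big).$$

For $b'=2^{-j}b$, the logarithm is at most $\ell$. It is bounded by a constant for all but $\mathcal O(\ell)$ values of $j$. Its sum over $j<J$ is thus $\mathcal O(J+\ell\min\{\ell,J\})$. Substituting in (6) gives $\mathcal O(R_\star)$. ∎

## C. Proof of Theorem 2

### C.1. The diameter

Take two nodes at distance $\Delta$. One of them, say $i_0$, is at distance at least $\Delta/2$ from at least half of the nodes. In dimension one, let every cost be $\frac\beta2w^2$, and add $\pm N\beta aw$ to $f_{i_0}$. Here $a=D$ or $a=\sqrt{2Q/\beta}$, according to the case. Gradients are exact.

If $R<\Delta/2$, the outputs of the distant nodes have the same law for both signs. One of the signs then gives $\Omega\ge\beta a^2/4>\epsilon$. Hence

$$R\ge\Delta/2.\tag{8}$$

### C.2. A convex chain with bounded links

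Let $\nu=\lfloor n/1200\rfloor$. We take $C_0$ large enough that $\nu\ge2$, and that $J\ge40$ in the strongly convex case. We now choose an integer $M$ and numbers $\gamma$, $\delta_1\ge\dots\ge\delta_M>0$ and $a_0>\dots>a_M=0$.

*General convex case.* Set

$$M=8\nu,\qquad\gamma=\beta/240,\qquad\delta_k^2=8\gamma\epsilon/\nu,\qquad a_k=2(M-k)\delta_1/\gamma.$$

*Strongly convex case.* Set $q=1-1/\nu$, and let $M$ be the largest integer with $Qq^{2M}\ge16\epsilon$. Put

$$\gamma=2\alpha\nu^2,\qquad a_0^2=\frac Q{\alpha\nu},\qquad\delta_k=\alpha\nu a_0q^k,\qquad a_k=a_0q^k\quad(k<M).$$

Since $q^\nu\ge1/4$, maximality of $M$ gives $M\ge\nu(J-7)/4$ and $Qq^{2M}\le64\epsilon$. Also $\delta_k^2=\alpha\nu Qq^{2k}$.

In both cases, $\gamma\le\beta/240$ and $M\ge\max\{8\nu,\nu J/5\}$. Direct substitution gives

$$\delta_k-\delta_{k+1}=\alpha a_k\ \ (1\le k<M),\qquad a_{k-1}-a_k\ge2\delta_k/\gamma\ \ (1\le k\le M),\tag{9}$$

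$$\frac{8\gamma\epsilon}\nu\le\delta_k^2\le C\,\frac{\beta\epsilon}n\,16^{(M-k)/\nu}.\tag{10}$$

Let $u_1,\dots,u_{M-1}\in\mathbb R^m$ be orthonormal, and put $w^*=\sum_{k=1}^{M-1}a_ku_k$. For $w\in\mathbb R^m$, write $x_k=\langle u_k,w\rangle$, with the conventions $x_0=a_0$ and $x_M=0$.

Let $\varrho(w)=\eta\sqrt{1+\|w\|^2}$. Choose $\eta>0$, independently of $m$ and the $u_k$, so small that

$$\varrho(w^*)\le\delta_M/\gamma,\qquad\eta\sqrt M\le1,\qquad\eta\sum_k\delta_k\le\gamma.$$

For $1\le k\le M$, define *link* $k$ by

$$\varphi_k(w)=\max_{0\le y\le\delta_k}\Big[y(x_{k-1}-x_k)+(\delta_k-y)\varrho(w)-\frac{y^2}{2\gamma}\Big].$$

It is a maximum of convex functions, so it is convex. Put $s_k=x_{k-1}-x_k-\varrho(w)$. The maximizer is $y_k=\min\{\gamma\max\{s_k,0\},\delta_k\}$, and

$$\nabla\varphi_k=\delta_k\nabla\varrho+d_k,\qquad d_k:=y_k\nabla s_k,\qquad\|d_k\|\le3\delta_k .$$

Any sum of distinct links is $10\gamma$-smooth. Indeed, the difference of its gradients at $w$ and $w'$ is

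$$\sum_k\big(y_k(w)-y_k(w')\big)\nabla s_k(w)+\sum_k\big(\delta_k-y_k(w')\big)\big(\nabla\varrho(w)-\nabla\varrho(w')\big).$$

The Jacobian of $(s_k)_k$ has norm at most $2+\eta\sqrt M\le3$, so the first sum has norm at most $9\gamma\|w-w'\|$. Since $\nabla\varrho$ is $\eta$-Lipschitz, the second has norm at most $\gamma\|w-w'\|$.

Let $\mathcal A_0,\mathcal A_1$ be the two sets in Theorem 2(a). Node $i$ *holds* link $k$ if $i\in\mathcal A_{k\bmod2}$. Define

$$f_i(w)=\frac\alpha2\|w\|^2+\sum_{k\text{ held by }i}\frac N{|\mathcal A_{k\bmod2}|}\,\varphi_k(w).$$

These costs satisfy (D2). They satisfy (D1) because $\alpha+120\gamma\le\beta$.

**Lemma 3.** *The point $w^*$ minimizes $f$, and the instance satisfies the assumption of its case in Subsec. 2.2. If $s_k(w)\le0$ for all $k>M-\nu$, then $f(w)-f^*\ge4\epsilon$.*

*Proof.* Put $\Lambda_k=\varphi_k-\delta_k(x_{k-1}-x_k)+\delta_k^2/(2\gamma)$. Taking $y=\delta_k$ in the definition of $\varphi_k$ shows that $\Lambda_k\ge0$. Equality holds when $s_k\ge\delta_k/\gamma$. By (9) and the choice of $\eta$, this is the case at $w^*$.

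Summation by parts and (9) give $\sum_k\delta_k(x_{k-1}-x_k)=\delta_1a_0-\alpha\langle w^*,w\rangle$. Hence

$$f(w)-f(w^*)=\frac\alpha2\|w-w^*\|^2+\sum_k\Lambda_k(w),$$

and $w^*$ is a minimizer. If $s_k\le0$, then $\Lambda_k=\delta_k^2/(2\gamma)-\delta_ks_k\ge4\epsilon/\nu$ by (10). This proves the last claim.

In the general convex case,

$$\|w^*\|^2\le\tfrac43M^3\delta_1^2/\gamma^2\le1200^2\nu^2\epsilon/\beta\le D^2.$$

In the strongly convex case, $\Lambda_1(0)=0$, and $\Lambda_k(0)\le3\delta_k^2/(2\gamma)$ for $k\ge2$. Therefore

$$f(0)-f^*\le\frac{5Q}{4\nu}\sum_{k\ge1}q^{2k}\le\frac{5Q}8.\qquad∎$$

### C.3. The oracle and what a node can know

Let $\mathrm{prog}(w)$ be the largest $k\in\{1,\dots,M-1\}$ with $|x_k|>\varrho(w)/2$, or $0$ if there is none. For $k\ge\mathrm{prog}(w)+2$, we have $s_k\le0$ and $d_k=0$.

Put $p_k=\min\{1,(36\delta_k/\sigma)^2\}$, with $p_k=1$ if $\sigma=0$. A call at $w$ draws a coin $\omega$ uniformly from $[0,1]$ and sets $k=\mathrm{prog}(w)+1$. It returns $\nabla f_i(w)$ with the term $d_k$, if present, multiplied by $\mathbf 1[\omega\le p_k]/p_k$. This estimate is unbiased. Its variance is at most $(36\delta_k)^2(1-p_k)/p_k\le\sigma^2$, so (D3) holds.

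Fix $K$ independent coins for each node and round. We may assume that all $K$ calls are made. Give each node a *level*, initially $0$, that changes in two ways:

- At a call, a node of level $\lambda<M$ is *promoted* to $\lambda+1$ if it holds link $\lambda+1$ and $\omega\le p_{\lambda+1}$.
- At the end of a round, each node takes the largest level among itself and its neighbors.

The levels depend only on the coins. Put $M'=M-\nu$.

**Lemma 4.** *With probability greater than $1/2$, some node reaches level $M'$ within $R$ rounds.*

*Proof.* Draw $(u_k)$ uniformly among orthonormal families. Consider a modified run in which a call by a node of level $\lambda$ is answered as follows. Compute $\mathrm{prog}$ using only indices $k\le\lambda$, discard every $d_k$ with $k\ge\mathrm{prog}+2$, and otherwise apply the oracle rule. The answer involves $u_{\lambda+1}$ only if the call is a promotion. It never involves later directions.

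Condition on the coins and on all randomness of the algorithm. By induction over time, everything that a node of level $\lambda$ has seen in the modified run is a function of $(u_k)_{k\le\lambda}$. So is its next query or its output $w$.

For $k>\lambda$, the vector $u_k$ is conditionally uniform on the unit sphere of a subspace of dimension at least $m-M$. By Markov's inequality,

$$\Pr\big(|\langle u_k,w\rangle|>\varrho(w)/2\big)\le\frac4{\eta^2(m-M)}.$$

There are at most $N(KR+1)M$ such events. For large $m$, none of them occurs, with probability at least $7/8$. In that case every modified answer equals the true answer, so the two runs coincide. Moreover, the $\mathrm{prog}$ of each output is at most the level of its node.

Suppose that the lemma fails. Then, with probability at least $3/8$, all outputs have $\mathrm{prog}\le M'-1$. By Lemma 3, the mean of $\Omega$ over $(u_k)$ is at least $\frac38\cdot4\epsilon>\epsilon$. Some fixed family $(u_k)$ then contradicts the guarantee of the algorithm. ∎

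### C.4. Counting promotions

If level $M'$ is reached, we can trace it back through a chain of distinct calls. For $k=1,\dots,M'$, the $k$-th call is made by a node $i_k\in\mathcal A_{k\bmod2}$ in a round $r_k\le R$, and its coin is at most $p_k$. Levels travel one edge per round, so

$$r_{k+1}-r_k\ge\mathrm{dist}(i_k,i_{k+1}).\tag{11}$$

By Lemma 4, such a chain exists with probability greater than $1/2$. We draw three conclusions.

**Distance.** By (11), $R\ge(M'-1)d_0\ge cnJd_0$.

The remaining two terms of Theorem 2(a) vanish if $\sigma=0$, so let $\sigma>0$. By (10) and $\sigma^2/b=\beta\epsilon/n$, there is a universal $C_1$ with

$$p_k\le C_1\,16^{(M'-k)/\nu}/b.\tag{12}$$

**Sampling.** The last $\nu$ calls of the chain have coins at most $16C_1/b$. The expected number of such coins is at most $16C_1NKR/b$. By Markov's inequality, this must exceed $\nu/2$. Hence $R\ge cnb/(NK)$.

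**Spreading.** We apply a union bound over the possible last $S$ calls of the chain. Their coins are independent. Weight each candidate sequence by $e^{2(R-r_{M'})/h}\ge1$, and write $r_{M'}$ as the first round of the sequence plus its successive gaps.

Summing over the first call gives at most $NK\sum_{r\ge1}e^{-2r/h}\le NK(h+1)$. By (11), summing over each later call gives at most

$$K\sum_{r\ge0}Ve^{r/h}e^{-2r/h}\le K(h+1)V.$$

Also $N/V\le e^{\Delta/h}\le e^{2R/h}$ by (8). Therefore

$$\frac12<e^{4R/h}\prod_{k=M'-S+1}^{M'}K(h+1)Vp_k.\tag{13}$$

Let $\ell_1=\log\frac b{C_1K(h+1)V}$, and take the constant $c$ in the definition of $\ell_0$ to be at most $e^{-6}/C_1$. There is nothing to prove if $\ell_0=0$. Otherwise $\ell_1\ge\ell_0+6$.

Choose $S=\min\{M',\lfloor\nu\ell_1/6\rfloor\}\ge2$. By (12), each factor of the product in (13) is at most $e^{-\ell_1}16^{\ell_1/6}\le e^{-\ell_1/2}$. Thus

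$$4R/h\ge S\ell_1/2-\log2\ge S\ell_1/4.$$

Since $S\ge cn\min\{J,\ell_1\}$, we obtain $R\ge cnh\,\ell_0\min\{\ell_0,J\}$.

These three bounds and (8) prove part (a).

### C.5. The worst-case graph

There is $c_0>0$ such that, for every integer $q\ge2$, some 3-regular graph on $2q$ vertices has Laplacian spectral gap at least $c_0$. For large $q$, this follows from Friedman (2008): a random 3-regular graph has second adjacency eigenvalue at most $2\sqrt2+o(1)$ with high probability. For the finitely many remaining $q$, any connected 3-regular graph will do.

Let $h=\lfloor c_1\sqrt\chi\rfloor$ for a small universal $c_1\le1/6$, and take $C_0$ large enough that $h\ge8$. Put $q=\lfloor N/(3h)\rfloor\ge2$. Take such a graph on $2q$ *branch vertices*, and replace each of its $3q$ edges by a path of length between $h$ and $2h$. Since $3qh\le N+q\le6qh$, the lengths can be chosen to sum to $N+q$. The resulting graph has exactly $N$ nodes.

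**Condition number.** For a real function $x$ on the nodes, let $\mathcal D_e$ be the sum of squared edge differences along path $e$, and let $\mathcal D=\sum_e\mathcal D_e$. Let $a$ be the mean of $x$ over the branch vertices. Cauchy–Schwarz along each path and the spectral gap give

$$\sum_{v\text{ branch}}(x_v-a)^2\le2h\mathcal D/c_0.$$

A node $i$ on a path $e$ with endpoint $v$ satisfies $(x_i-a)^2\le2(x_v-a)^2+4h\mathcal D_e$. Each path has at most $3h$ nodes, so $\sum_i(x_i-a)^2\le Ch^2\mathcal D$. The largest Laplacian eigenvalue is at most $6$. The condition number is thus at most $6Ch^2$, which is at most $\chi$ for small $c_1$.

**Growth.** A shortest path of length at most $r$ runs along at most $r/h+2$ of the subdivided edges. It has at most three choices of initial direction and two choices at each later branch vertex. Hence $|B(i,r)|\le3h\cdot12\cdot2^{r/h}$, and we can take $V=36h$.

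**Separation.** Let $\mathcal A_0$ consist of the nodes within distance $h/6$ of a branch vertex. Let $\mathcal A_1$ consist of the nodes at distance at least $h/3$ from all branch vertices. Each set has at least $q(h-4)\ge N/12$ nodes, and $d_0\ge h/6$.

On this graph, $h\asymp\sqrt\chi$ and $\ell_0\ge\ell-C$. Consequently,

$$J+\ell_0\min\{\ell_0,J\}\ge c\big(J+\ell\min\{\ell,J\}\big).$$

The growth bound and the separation also give

$$\Delta\ge\max\Big\{\frac h6,\ h\log\frac N{36h}\Big\}\ge c\sqrt\chi\log\Big(2+\frac N{\sqrt\chi}\Big).$$

Part (a) now yields $R\ge cR_\star$, which is part (b). ∎
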